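\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\PM}{\Pi_{\mathbf{M}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Consistent and Root-$k$ Estimation of Latent Linear Structure\\ When the Exponential Family Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a $k\times n$ data matrix whose mean has low rank, with $n$ fixed and $k\to\infty$. Each column follows its own natural exponential family, and none of these families is known. We show that the latent linear space, its dimension, the distribution of the latent means and all $n$ variance functions are identified and can be consistently estimated. This holds for every latent dimension below $n$, and the only rank requirement is that no single column be needed to span the latent variables. Continuous data and unbounded counts are both covered. For overdispersed counts, namely infinitely divisible families with exponential tails, the same estimator recovers the latent space and the variance functions at the rate $k^{-1/2}$ under a mild condition on the latent distribution. For the latent space this is the best rate possible even when the families are known.
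\end{abstract}

\section{Introduction}

Many methods for high-dimensional data, including factor analysis and admixture models, describe the mean of each variable as a linear combination of a few latent variables. Let $\mathbf Y=(y_{ij})$ be a $k\times n$ matrix holding $n$ observations on each of $k$ variables, and suppose that
\begin{equation}\label{model}
\boldsymbol\Theta=(\theta_{ij})=\E[\mathbf Y\mid\bPhi,\bM]=\bPhi_{k\times r}\bM_{r\times n}.
\end{equation}
The target is the row space $\PM$ of $\bM$. We keep $n$ fixed and let $k\to\infty$, so no row of $\bPhi$ can be estimated consistently.

Chen and Storey (2015) showed that $\PM$ can be recovered for every $r<n$ by subtracting the average column variances from the diagonal of $k^{-1}\mathbf Y^T\mathbf Y$. To estimate those variances they assumed a known natural exponential family (NEF) with quadratic variance function, and they left open the case of an unknown dispersion parameter. An unknown constant is the mildest form of the difficulty. Dispersion may differ between samples, and the shape of the variance function is usually a modeling choice. The general question is whether the mean--variance relationship can be learned from $\mathbf Y$ itself, although no mean is ever observed and no observation need be replicated.

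We answer this question affirmatively. Each column may follow a different NEF, with a generating measure that is entirely unspecified. We prove that
\begin{itemize}
\item[(i)] the latent space, the distribution of the latent means and the $n$ families are identified, for every $r<n$;
\item[(ii)] a minimum distance estimator recovers them, together with $r$, for arbitrary bounded coefficients $\bPhi$ of asymptotically full rank;
\item[(iii)] for overdispersed counts, the errors in the latent space and in the variance functions are $O_{\Pr}(k^{-1/2})$.
\end{itemize}
Parts (i) and (ii) settle the unknown dispersion problem for the Normal, gamma, negative binomial and hyperbolic secant families, with a separate dispersion in each column. Part (iii) shows that, for the counts it covers, ignorance of the family costs nothing in the rate, even when $r=n-1$.

Earlier work restricts either the noise or the dimension. Chen (2015) and Liu et al.\ (2018) extend the diagonal adjustment to other known families, and Leek (2011) treats Normal noise with row-specific variances. If the column variances are simply left free, second moments identify a generic $\PM$ only up to the Ledermann bound $(2n+1-\sqrt{8n+1})/2$ (Anderson and Rubin, 1956; Bekker and ten Berge, 1997). The heteroskedastic PCA of Zhang et al.\ (2022) needs $r$ to be a small fraction of $n$, and Landa et al.\ (2022) use quadratic variance functions with both dimensions growing. The nonparametric approach of Hu and Schennach (2008) needs three conditionally independent measurements, two of which determine the latent vector; here that means $n\ge 2r+1$. Rathouz and Gao (2009) estimate an unknown NEF when the covariates are observed. The closest results are those of Reiers{\o}l (1950), Schennach and Hu (2013) and Gassiat et al.\ (2022), who identify a signal under unknown \emph{additive} noise. Our identification proof adapts an idea from the last of these papers, as explained in Appendix~\ref{app:rel}.

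Section~\ref{sec:id} gives the identification result and Section~\ref{sec:est} the estimator. Section~\ref{sec:counts} establishes the rate for counts, and Section~\ref{sec:random} allows $\bPhi$ to be random. Section~\ref{sec:disc} is a discussion. All proofs are in Appendix~\ref{app:proofs}.

\section{Identifying the Latent Linear Space and the Exponential Families}\label{sec:id}

A probability measure $\mu_j$ on $\R$ generates the NEF
\[
P_{j,\eta}(dy)=e^{\eta y-\kappa_j(\eta)}\mu_j(dy),\qquad \kappa_j(\eta)=\log\int e^{\eta y}\mu_j(dy),
\]
where $\eta$ ranges over the interior of $\{\kappa_j<\infty\}$. The mean is $\theta=\kappa_j'(\eta)$, and the variance function is defined by $V_j(\theta)=\kappa_j''(\eta)$. If the vector of natural parameters of a row has distribution $\Gamma$, then the row has distribution
\begin{equation}\label{factor}
P(dy)=\Lambda(y)\prod_{j=1}^n\mu_j(dy_j),\qquad
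\Lambda(y)=\int e^{\eta\cdot y-\sum_j\kappa_j(\eta_j)}\,\Gamma(d\eta).
\end{equation}
The strategy rests on three observations about this factorization.
\begin{itemize}
\item The data determine $\Lambda$ up to a product of functions of one variable.
\item $\Lambda$ is entire. A complex zero of such a factor would make $\Lambda$ vanish on a whole hyperplane, and a linear relation among the means forbids this.
\item A factor without zeros is an exponential, which merely reparametrizes a family.
\end{itemize}

\subsection{Model Assumptions}

We treat $\bPhi$ and $\bM$ as fixed until Section~\ref{sec:random}. Subspaces are identified with their orthogonal projections, $\|\cdot\|$ is the Frobenius norm, $\N=\{0,1,\dots\}$, and $C$ is a constant that may change from line to line.

\begin{description}
\item[B1)] The $y_{ij}$ are independent, and $y_{ij}\sim P_{j,\eta_{ij}}$ with $\kappa_j'(\eta_{ij})=\theta_{ij}$. The support $\mathcal S_j$ of the unknown measure $\mu_j$ satisfies
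\begin{equation}\label{muntz}
\sum_{y\in\mathcal S_j}(1+|y|)^{-1}=\infty .
\end{equation}
\item[B2)] $1\le\operatorname{rank}\bM=r<n$. For each $j$, the $\eta_{ij}$ stay in a compact subset of the interior of $\{\kappa_j<\infty\}$. The smallest eigenvalue of $k^{-1}\bPhi^T\bPhi$ is bounded away from zero for large $k$.
\item[B3)] Deleting any one column of $\bM$ leaves its rank equal to $r$. Equivalently, $\PM$ contains no coordinate vector.
\end{description}

Condition \eqref{muntz} holds if the support contains an interval, or contains all large integers. Assumption B2) corresponds to the boundedness and rank conditions of Chen and Storey (2015). Assumption B3) holds for almost every $\bM$ whenever $r<n$. For a design matrix, it says that no observation has leverage one.

\subsection{The Distribution of a Row Determines Both Signal and Noise}

A \emph{representation} of $P$ is a tuple $(\mu_1,\dots,\mu_n,\Gamma)$ satisfying \eqref{factor}, where $\Gamma$ has compact support in the product of the open parameter intervals. We write $G$ for the resulting distribution of the mean vector. The \emph{latent space} of the representation is the linear span of the support of $G$. Column $j$ is \emph{tied} if, on the support of $G$, the coordinate $\theta_j$ is a continuous function of the other coordinates. Objects belonging to a second representation carry a tilde.

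\begin{theorem}\label{thm:id}
Suppose two representations give the same distribution $P$, and that \eqref{muntz} holds for all $j$. Let $J$ be a set of columns that are tied in both. Then $\mu_j$ and $\tilde\mu_j$ generate the same NEF for each $j\in J$, and $G$ and $\tilde G$ have the same joint marginal on the coordinates in $J$.
\end{theorem}

Theorem~\ref{thm:id} does not use linearity, so it also applies to curved latent structures. In the linear case it gives the following.

\begin{corollary}\label{cor:id}
Suppose that \eqref{muntz} holds for all $j$, and that $P$ has a representation whose latent space $\Pi$ contains no coordinate vector. Then the latent space of every representation of $P$ contains $\Pi$. Every representation with latent space $\Pi$ has the same $n$ families and the same $G$.
\end{corollary}

Thus $\Pi$ is the unique smallest latent space compatible with the data. There is no exceptional set of latent distributions or of families.

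None of the three main hypotheses can be dropped. Let $n=3$, let $0<u_1<u_2<1/2$, and let $\theta=(\tfrac12+\xi u_1,\tfrac12+\xi u_2,\tfrac12)$ for a nondegenerate symmetric variable $\xi$. The latent space contains no coordinate vector, and it changes with $u_1/u_2$.
\begin{itemize}
\item If $\xi=\pm1$ and the observations are Bernoulli, then $P$ depends only on $u_1u_2$. So some condition like \eqref{muntz} is needed.
\item If $\xi$ is standard Normal and the noise is Normal, then a small change in $u_1/u_2$ with $u_1u_2$ fixed can be absorbed by the noise variances. So some restriction on the tails of $\Gamma$ is needed.
\end{itemize}
Finally, suppose in any model that $\theta_j$ is nonconstant and independent of the other means, so that B3) fails. The marginal law of $y_j$ generates an NEF of its own, and hence $P$ also has a representation in which $\theta_j$ is constant.

\section{Consistently Estimating the Latent Linear Space and Its Dimension}\label{sec:est}

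Fix a constant $K>2$. Let $\mathcal R_K(s)$ be the set of tuples $(\mu_1,\dots,\mu_n,\Gamma,\beta,\Pi)$ in which $\beta\in[0,K]^n$, the measure $\Gamma$ is carried by $\prod_j[0,\beta_j]$,
\begin{equation}\label{class}
\int\big(e^{(\beta_j+1/K)y}+e^{-y/K}\big)\mu_j(dy)\le K\qquad(1\le j\le n),
\end{equation}
and $\Pi$ is an $s$-dimensional subspace carrying $G$. When the data are counts, we also require each $\mu_j$ to be carried by $\N$. This class imposes only boundedness and an exponential moment.

Let $\Gamma_k$ and $G_k$ be the empirical distributions of the rows of $(\eta_{ij})$ and of $\boldsymbol\Theta$. Let $P_k$ be the average of the distributions of the $k$ rows, so that $(\mu_1,\dots,\mu_n,\Gamma_k)$ represents $P_k$. Replace $\mu_j$ by the member of its family at $\inf_i\eta_{ij}$. By B2), this representation then belongs to $\mathcal R_K(r)$ for all $k$, provided $K$ is large enough. We assume throughout that $K$ has been chosen this large.

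Put $\tau=1/(4K)$. For a signed measure $\nu$ on $\R^n$ define
\begin{equation}\label{norm}
\|\nu\|_K^2=\int_{\R^n}\nu\{y:y_j\ge x_j\text{ for all }j\}^2\,e^{2\tau(x_1+\dots+x_n)}\,dx .
\end{equation}
Let $\hat P_k$ be the empirical distribution of the rows of $\mathbf Y$. The estimator is of the minimum distance type introduced by Wolfowitz (1957).
\begin{enumerate}
\item For $s=0,\dots,n$, minimize $\|P-\hat P_k\|_K$ over $\mathcal R_K(s)$.
\item Let $\hat r$ be the smallest $s$ for which the minimum is at most $k^{-1/3}$. Put $\hat r=n$ if there is none.
\item From a measurably chosen minimizer for $s=\hat r$, read off the subspace $\hat\Pi_{\bM}$, the distribution $\hat G$ of the means, and the variance functions $\hat V_j$.
\end{enumerate}
The minima are attained, by Lemma~\ref{lem:compact} below. Write $\mathbf D_k=\operatorname{diag}\{\int V_j(\theta_j)\,dG_k\}$ for the matrix of average column variances, and $\hat{\mathbf D}_k=\operatorname{diag}\{\int\hat V_j(\theta_j)\,d\hat G\}$ for its estimate.

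\begin{theorem}\label{thm:cons}
Under B1)--B3), $\Pr(\hat r=r)\to1$. Moreover $\|\hat\Pi_{\bM}-\PM\|$, $\|\hat{\mathbf D}_k-\mathbf D_k\|$ and the Wasserstein distance between $\hat G$ and $G_k$ tend to zero in probability. If $G_k$ converges weakly to $G$, and $I_j$ is the smallest closed interval carrying the $j$th marginal of $G$, then also $\sup_{I_j}|\hat V_j-V_j|\to0$ in probability.
\end{theorem}

In particular, the matrix $\mathbf D_k$ required by the method of Chen and Storey (2015) can be estimated without knowing the family. The threshold in Step~2 does not depend on how fast $k^{-1}\bPhi^T\bPhi$ converges, and that matrix need not converge at all.

\section{Specializing to Overdispersed Counts}\label{sec:counts}

Theorem~\ref{thm:id} relies on analytic continuation, which is unstable, and it recovers a mixing distribution, which is an ill-posed task. One might therefore expect logarithmic rates. We now show that, for a large nonparametric class of count families, the latent space and the variance functions are estimated at the parametric rate.

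\subsection{Assumptions on the Counts}

Write $h_j(y)=\mu_j(\{y\})$ and $z=e^\eta$. Let $f_j(z)=\sum_yh_j(y)z^y$, so that the mean is $\theta_j(z)=zf_j'(z)/f_j(z)$.

\begin{description}
\item[C1)] Each $\mu_j$ is an infinitely divisible distribution on $\N$ with $h_j(0)>0$ and $h_j(1)>0$. Moreover $h_j(y)^{1/y}\to1/R_j$ for some $R_j\in(0,\infty)$.
\item[C2)] $G_k$ converges weakly to a distribution $G$ whose support contains every row of $\boldsymbol\Theta$. For each $j$, either the support of the $j$th marginal of $G$ is an interval of positive length, or $\theta_j(\cdot)$ is one-to-one on the complex disc $|z|<R_j$.
\end{description}

An infinitely divisible distribution on $\N$ with mass at zero is compound Poisson (Feller, 1968, Section XII.2). Hence under C1), for $|z|<R_j$,
\begin{equation}\label{cp}
f_j(z)=h_j(0)\exp\Big(\sum_{\ell\ge1}\lambda_{j\ell}z^\ell\Big),\qquad
\theta_j(z)=\sum_{\ell\ge1}\ell\lambda_{j\ell}z^\ell,\qquad \lambda_{j\ell}\ge0,\quad\lambda_{j1}>0 .
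\end{equation}
The coefficients $\lambda_{j\ell}$ form an infinite-dimensional unknown. Table~\ref{tab} lists three familiar examples. In each of them $\theta_j(\cdot)$ is one-to-one, because $z(1-z)^{-\gamma}$ is starlike on the unit disc for $0\le\gamma\le2$. For these families C2) places no condition on the shape of $G$.

\begin{table}[h]
\centering
\caption{Count families satisfying C1), scaled so that $R=1$. The parameter $s>0$ is unknown.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Family & $f(z)/f(0)$ & $\theta(z)$\\ \hline
Negative binomial & $(1-z)^{-s}$ & $sz/(1-z)$\\
Poisson--inverse Gaussian & $\exp\{2s(1-\sqrt{1-z})\}$ & $sz/\sqrt{1-z}$\\
P\'olya--Aeppli & $\exp\{sz/(1-z)\}$ & $sz/(1-z)^2$\\ \hline
\end{tabular}
\end{table}

These assumptions concern only the true model. The estimator is unchanged, and it searches over all count families obeying \eqref{class}.

\subsection{The Parametric Rate}

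The main step is an inverse bound that is linear in the distance between row distributions.

\begin{proposition}\label{prop:stab}
Assume B1)--B3), C1) and C2). Take any sequence of elements of $\mathcal R_K(r)$ whose row distributions $\tilde P_k$ satisfy $\eps_k=\|\tilde P_k-P_k\|_K\to0$. Then their subspaces and variance functions satisfy
\[
\|\tilde\Pi_k-\PM\|+\max_j\sup_{I_j}|\tilde V_{k,j}-V_j|=O(\eps_k).
\]
\end{proposition}

The reason is as follows. A linear relation among the means expresses $\E[\theta_j\mid y_j]$ through the regressions of the other columns on column $j$, and these regressions are observable. This yields an equation for the unknown family. At large counts the equation is close to a convolution equation with a bounded inverse, so errors cannot accumulate in the tail. Any remaining error would solve a linearized system, and we show that this system has only the zero solution.

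\begin{theorem}\label{thm:rate}
Under B1)--B3), C1) and C2),
\[
\|\hat\Pi_{\bM}-\PM\|+\max_j\sup_{I_j}|\hat V_j-V_j|=O_{\Pr}(k^{-1/2}).
\]
\end{theorem}

The rate for $\PM$ cannot be improved, even if $\bPhi$ and the families are known. Indeed, a perturbation of $\bM$ of order $k^{-1/2}$ changes each mean by $O(k^{-1/2})$. The Kullback--Leibler divergence between the two distributions of $\mathbf Y$ therefore stays bounded.

\section{Allowing Random Coefficients}\label{sec:random}

Suppose the rows of $\bPhi$ form a stationary ergodic sequence, for example an independent and identically distributed one, and that B1) holds given $\bPhi$. Suppose their common distribution has a nonsingular second moment matrix, and that the induced distribution $G$ of the means has compact support in the product of the mean domains. By the ergodic theorem, B2) and the first sentence of C2) hold almost surely. Theorems~\ref{thm:cons} and~\ref{thm:rate} then apply conditionally on almost every $\bPhi$, under their remaining assumptions. Their conclusions hold unconditionally by dominated convergence. No rate for the convergence of $G_k$ is needed, because the fit is always compared with $P_k$.

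\section{Discussion}\label{sec:disc}

In model \eqref{model} the variance function need not be supplied by the analyst. The linear relations that define the latent space also determine the exponential family of each column, and one relation involving all columns is enough. For overdispersed counts they determine it stably enough to give the parametric rate.

The results have limits. The family may vary between columns but not between rows. The estimator uses a known bound $K$ and solves a nonconvex problem; we give no efficient algorithm and report no numerical study. Theorem~\ref{thm:rate} requires $R_j<\infty$, so for exactly Poisson data and for continuous data we prove consistency only. The rate in those cases, and the limiting distribution in Theorem~\ref{thm:rate}, remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T.~W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.} 5, 111--150.
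\item Bekker, P.~A. and ten Berge, J.~M.~F. (1997). Generic global identification in factor analysis. \emph{Linear Algebra Appl.} 264, 255--263.
\item Chen, X. (2015). Natural exponential families: resolution of a conjecture and existence of reduction functions. arXiv:1510.03966.
\item Chen, X. and Storey, J.~D. (2015). Consistent estimation of low-dimensional latent structure in high-dimensional data. arXiv:1510.03497.
\item Feller, W. (1968). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. Wiley.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 303--323.
\item Hu, Y. and Schennach, S.~M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\item Landa, B., Zhang, T.~T.~C.~K. and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. \emph{SIAM J. Math. Data Sci.} 4, 1420--1446.
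\item Leek, J.~T. (2011). Asymptotic conditional singular value decomposition for high-dimensional genomic data. \emph{Biometrics} 67, 344--352.
\item Liu, L.~T., Dobriban, E. and Singer, A. (2018). $e$PCA: high dimensional exponential family PCA. \emph{Ann. Appl. Stat.} 12, 2121--2150.
\item Rabinovich, V., Roch, S. and Silbermann, B. (2004). \emph{Limit Operators and Their Applications in Operator Theory}. Birkh\"auser.
\item Rathouz, P.~J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. \emph{Biostatistics} 10, 205--218.
\item Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp.} 1, 157--163.
\item Schennach, S.~M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108, 177--186.
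\item Wei, Y. and Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. \emph{Ann. Statist.} 50, 1859--1889.
\item Wolfowitz, J. (1957). The minimum distance method. \emph{Ann. Math. Statist.} 28, 75--88.
\item Zhang, A.~R., Cai, T.~T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50, 53--80.
\end{list}}

\appendix

\section{Relationship to Gassiat \emph{et al.}}\label{app:rel}

Gassiat et al.\ (2022) observe a signal plus noise, where the noise is independent of the signal and has independent components. The characteristic function of the data is then that of the signal times a product of unknown factors. They remove these factors by comparing complex zeros and applying Hadamard's factorization theorem.

In an NEF the noise depends on the signal unless the family is Normal, so the characteristic function does not factor in this way. What factors is the density \eqref{factor}. Our proof of Theorem~\ref{thm:id} applies their comparison of zeros to this density, with condition \eqref{muntz} supplying the passage from the support of the data to complex arguments.

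Proposition~\ref{prop:stab} needs a different argument. It uses three standard devices: the ratio estimators of Robbins (1956); proof of an inverse bound by normalizing a sequence of counterexamples, as in Wei and Nguyen (2022); and limits of shifted operators, as in Rabinovich et al.\ (2004).

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

We first record a uniqueness property. Let $F(s)=\int e^{s\eta}\nu(d\eta)$, where $\nu$ is a complex measure on $[-B,B]$. If $F$ vanishes on a set $\mathcal S$ satisfying \eqref{muntz}, then $F\equiv0$. This is clear if $\mathcal S$ has a finite accumulation point. Otherwise we may assume, after a reflection, that \eqref{muntz} diverges over the positive elements of $\mathcal S$. The function $e^{-Bs}F(s)$ is bounded and holomorphic on the right half-plane, and its zeros violate the Blaschke condition $\sum s/(1+s^2)<\infty$. So it vanishes identically.

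The functions $\Lambda$ and $\tilde\Lambda$ are entire, and positive on $\R^n$. By \eqref{factor}, $\mu_l$ and $\tilde\mu_l$ are equivalent for each $l$, and
\[
Q:=\tilde\Lambda/\Lambda=\prod_l(d\mu_l/d\tilde\mu_l)(y_l)\quad\text{almost everywhere.}
\]
Fix $j\in J$ and write points as $(s,x)$, where $s$ is the $j$th coordinate. The identity
\[
Q(s,x)\,Q(s',x')=Q(s,x')\,Q(s',x)
\]
holds almost everywhere. By continuity it holds for all $(s,x)$ and $(s',x')$ in $\prod_l\mathcal S_l$. After clearing denominators, each side is, in each of its $2n$ scalar arguments, the Laplace transform of a compactly supported measure. Applying the uniqueness property to one argument at a time extends the identity to all complex arguments. Taking $(s',x')=0$ gives
\begin{equation}\label{chi}
\tilde\Lambda(s,x)=\chi(s)\,Q(0,x)\,\Lambda(s,x),\qquad s\in\mathbb C,\ x\in\R^{n-1},
\end{equation}
where $\chi(s)=Q(s,0)/Q(0,0)$ is meromorphic.

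The mean maps are strictly increasing and column $j$ is tied. Hence $\eta_j=\psi(\eta_{-j})$ on the support of $\Gamma$, for a continuous function $\psi$. For any $s_0\in\mathbb C$, the function $x\mapsto\Lambda(s_0,x)$ is therefore the Laplace transform of $e^{s_0\psi}$ times a nonzero positive measure. So it is nonzero at some real $x$, and \eqref{chi} shows that $\chi$ has no pole at $s_0$. Exchanging the two representations shows that $\chi$ has no zeros.

Thus $\Lambda(\cdot,0)$ and $\tilde\Lambda(\cdot,0)$ are entire functions of exponential type with the same zeros, counted with multiplicity. By Hadamard's factorization theorem, $\chi(s)=e^{cs}$ for a real $c$. Integrating $\prod_l\mu_l=Q\prod_l\tilde\mu_l$ over $x$ gives $\mu_j(ds)\propto e^{cs}\tilde\mu_j(ds)$. So the two families coincide.

We may now reparametrize so that $\tilde\mu_j=\mu_j$ for $j\in J$. Apply \eqref{factor} to the marginal of $P$ on $J$. The two resulting functions $\Lambda$ agree on $\prod_{j\in J}\mathcal S_j$, and hence everywhere. So the marginals of $\Gamma$ and $\tilde\Gamma$ on $J$ agree, and so do those of $G$ and $\tilde G$. \qed

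\subsection{Proof of Corollary~\ref{cor:id}}

If a latent space does not contain the $j$th coordinate vector, then it is orthogonal to a vector with nonzero $j$th entry, and so column $j$ is tied. Let $\tilde\Pi$ be the latent space of a second representation, and let $J$ consist of the $j$ whose coordinate vector is not in $\tilde\Pi$. By Theorem~\ref{thm:id}, $\Pi$ and $\tilde\Pi$ have the same projection on the coordinates in $J$. Since $\tilde\Pi$ contains all the other coordinate vectors, $\tilde\Pi\supseteq\Pi$. If $\tilde\Pi=\Pi$, then $J=\{1,\dots,n\}$ and Theorem~\ref{thm:id} gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}

\begin{lemma}\label{lem:compact}
Uniformly over $\mathcal R_K(s)$ and $\eta\in[0,\beta_j]$, we have $\int e^{|y|/K}P_{j,\eta}(dy)\le C$. Every sequence in $\mathcal R_K(s)$ has a subsequence converging to an element of $\mathcal R_K(s)$, with weak convergence of the measures. Along it, each $\kappa_j$ and its derivatives converge locally uniformly on the limiting interval $(-1/K,\beta_j+1/K)$, the distribution $G$ converges weakly, and $P$ converges in $\|\cdot\|_K$.
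\end{lemma}

\begin{proof}
By \eqref{class} and Jensen's inequality, $\int y\,d\mu_j\ge-K\log K$, and so $\kappa_j\ge-K^2\log K$ on $[0,\beta_j]$. For $t\in[-1/K,\beta_j+1/K]$, the function $e^{ty}$ is at most the integrand in \eqref{class}. These two facts give the moment bound.

The $\mu_j$ are tight by \eqref{class}, and the other components range over compact sets. Fatou's lemma preserves \eqref{class} in the limit. Uniform integrability gives convergence of the Laplace transforms of the $\mu_j$ on the open strip over $(-1/K,\beta_j+1/K)$, and weak convergence of $G$ and $P$. In particular the limiting $G$ is carried by the limiting $\Pi$. Finally, the moment bound gives
\begin{equation}\label{tail}
P\{y:y_j\ge x_j\text{ for all }j\}\le C\exp\Big(-\sum_j\max(x_j,0)/K\Big).
\end{equation}
So convergence in \eqref{norm} follows by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:limit}
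Assume B1)--B3). Take elements of $\mathcal R_K(s_k)$ with $s_k\le r$ and $\|\tilde P_k-P_k\|_K\to0$. Every subsequence has a further subsequence along which $s_k=r$, the measures $G_k$ converge to some $G$, and the elements converge to one that has the true families, the distribution $G$ and the subspace $\PM$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $s_k$ is constant and both the true and the competing representations converge. The two limits represent the same distribution. By B2), the limit of $\int\theta\theta^TdG_k=\bM^T(k^{-1}\bPhi^T\bPhi)\bM$ has range $\PM$. So the true limit has latent space $\PM$. The competing limit has a latent space of dimension at most $s_k\le r$. Now apply Corollary~\ref{cor:id}.
\end{proof}

The rows are independent and $2\tau<1/K$. Hence, by \eqref{tail},
\begin{equation}\label{emp}
\E\|\hat P_k-P_k\|_K^2\le k^{-1}\int P_k\{y:y_j\ge x_j\text{ for all }j\}\,e^{2\tau\sum_jx_j}\,dx\le C/k .
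\end{equation}
So, with probability tending to one, $\|\hat P_k-P_k\|_K\le k^{-1/3}$. On this event $\hat r\le r$, and the fitted distribution is within $2k^{-1/3}$ of $P_k$.

Suppose one of the conclusions failed. Then we could select, for infinitely many $k$, an outcome in this event on which the corresponding error stays bounded away from zero. This contradicts Lemmas~\ref{lem:compact} and~\ref{lem:limit}. For the Wasserstein distance, note that all the mean vectors lie in a fixed bounded set. For $\hat V_j$, note that the limiting interval $[0,\beta_j]$ contains all natural parameters corresponding to $I_j$. \qed

\subsection{A Linearized Uniqueness Lemma}

From now on we assume C1) and C2). We use the coordinates $z_j=e^{\eta_j}$ and regard $\Gamma_k$ and its limit $\Gamma$ as distributions of $z$. Let $\bar z_j<R_j$ be the largest point in the support of the marginal $\Gamma_j$, and let $\bar\theta_j=\theta_j(\bar z_j)$. By B3) we can fix a vector $a\perp\PM$ with no zero entry. For a sequence $g_j$ define
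\[
T_j(z,N)=\operatorname{Cov}_z\{y,\ g_j(y+N)\},
\]
where $y$ follows the true $j$th family with parameter $z$. We write $z^\alpha=\prod_jz_j^{\alpha_j}$.

\begin{lemma}\label{lem:lin}
Let $g_j(0)=g_j(1)=0$ and $|g_j(N)|\le C\omega_j^N$, where $1<\omega_j<R_j/\bar z_j$. Suppose that for some $a^*\in\R^n$ and all $\alpha\in\N^n$,
\begin{equation}\label{lin}
\int z^\alpha\Big\{\sum_ja_j\big[T_j(z_j,\alpha_j)-T_j(z_j,0)\big]+a^*\cdot\theta(z)\Big\}\,d\Gamma=0 .
\end{equation}
Then every $g_j$ is zero.
\end{lemma}

\begin{proof}
We drop the subscript $j$ when one column is in view. Put $d(N)=g(N+1)-g(N)$ and $\sigma_z(i)=\E_z[(y-\theta(z))1\{y>i\}]$. Summation by parts gives
\[
T(z,N)=\sum_{i\ge0}\sigma_z(i)\,d(N+i),\qquad
S_z(w):=\sum_{i\ge0}\sigma_z(i)w^i=\frac{f(zw)}{f(z)}\cdot\frac{\theta(zw)-\theta(z)}{w-1}.
\]
For $\omega'\ge1$, the map $z\mapsto\sigma_z$ is holomorphic on $|z|<R/\omega'$, with values in the space of sequences normed by $\sum_i|\sigma(i)|\omega'^i$.

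Let $0<z<R$. By \eqref{cp}, $f$ has no zeros, and $\operatorname{Re}\theta(zw)<\theta(z)$ for $|w|\le1$, $w\ne1$. Also $S_z(1)=z\theta'(z)>0$. So $S_z$ has no zero in $|w|\le1$. We use two further elementary facts.

\emph{Inversion.} Suppose $\omega'z<R$ and $S_z$ has no zero in $|w|\le\omega'$. If $|v(i)|\le C\omega'^i$ and $\sum_i\sigma_z(i)v(N+i)=0$ for all $N\ge0$, then $v=0$. To see this, combine the equations using the Taylor coefficients of $1/S_z$.

\emph{Peaks.} Suppose $1\le\omega_0<\omega'$, the sequence $d(N)\omega_0^{-N}$ is unbounded, and $d(N)\omega'^{-N}\to0$. Take $t\to\infty$ with $|d(t)|\omega_0^{-t}\to\infty$, and let $N_t$ maximize $|d(N)|\omega'^{-N}$ over $N\ge t$. Then $|d(N_t)|\omega_0^{-N_t}\to\infty$ and $|d(N_t+i)|\le|d(N_t)|\omega'^i$ for $i\ge0$. Along a subsequence, $d(N_t+i)/d(N_t)\to v(i)$, where $v(0)=1$ and $|v(i)|\le\omega'^i$.

\medskip\noindent\emph{Step 1. If the support of $\Gamma_j$ is an interval of positive length, then $\limsup_N|d_j(N)|^{1/N}\le1$.}

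For a power series $U=\sum_{\alpha'}U_{\alpha'}z_{-j}^{\alpha'}$ in the other variables, put
\[
\|U\|=\sum_{\alpha'}|U_{\alpha'}|\prod_{l\ne j}(\omega_l\bar z_l)^{\alpha_l'}.
\]
This norm is submultiplicative. Multiply \eqref{lin} at $\alpha=(N,\alpha')$ by $U_{\alpha'}$ and sum over $\alpha'$. Since $|T_l(z_l,\alpha_l')|\le C\omega_l^{\alpha_l'}$ on the support, we obtain
\[
\Big|\int z_j^N\,U(z_{-j})\,T_j(z_j,N)\,d\Gamma\Big|\le C\|U\|\,\bar z_j^N .
\]
The series $U_0=\bar\theta_j+a_j^{-1}\sum_{l\ne j}a_l\theta_l(z_l)$ has finite norm. It equals $\bar\theta_j-\theta_j(z_j)$ on the support of $\Gamma$. Taking $U=U_0^\ell$ gives
\begin{equation}\label{tilt}
\Big|\int z^N(\bar\theta-\theta(z))^\ell\,T(z,N)\,\Gamma_j(dz)\Big|\le C\|U_0\|^\ell\,\bar z^N .
\end{equation}

Suppose the claim fails. Construct peaks with $1<\omega_0<\limsup|d(N)|^{1/N}$ and $\omega<\omega'<R/\bar z$. For $\gamma>0$, the function $z(\bar\theta-\theta(z))^\gamma$ is strictly log-concave on $(0,\bar z)$, because $\theta$ is convex. So on the support it has a unique maximizer $z_\gamma<\bar z$, with maximum value $L_\gamma$ say. Both $L_\gamma$ and $z_\gamma$ tend to $\bar z$ as $\gamma\to0$.

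Take $N=N_t$ and $\ell=\lfloor\gamma N_t\rfloor$. The measure $z^N(\bar\theta-\theta)^\ell\,\Gamma_j$ has total mass $(L_\gamma+o(1))^N$, and after normalization it converges to the point mass at $z_\gamma$. Divide \eqref{tilt} by this mass and by $|d(N_t)|$. For all $\gamma$ so small that $\|U_0\|^\gamma\bar z/L_\gamma<\omega_0$, the limit is
\[
\sum_i\sigma_{z_\gamma}(i)\,v(i)=0 .
\]
The points $z_\gamma$ accumulate at $\bar z<R/\omega'$. So the holomorphic function $z\mapsto\sum_i\sigma_z(i)v(i)$ vanishes identically. But its derivative at $z=0$ is $v(0)h(1)/h(0)\ne0$, a contradiction.

\medskip\noindent\emph{Step 2. Each $d_j$ is bounded.}

There is an $\omega'\in(1,R/\bar z)$ such that $S_{\bar z}$ has no zero in $|w|\le\omega'$ and $d(N)\omega'^{-N}\to0$. In the interval case of C2), take $\omega'$ close to $1$ and use Step~1. In the one-to-one case, $S_{\bar z}$ has no zero in $|w|<R/\bar z$, so any $\omega'\in(\omega,R/\bar z)$ will do.

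If $d$ is unbounded, construct peaks with $\omega_0=1$. Equation \eqref{lin}, with $\alpha_j=N$ and the other entries zero, gives
\[
\Big|\int z^NT(z,N)\,d\Gamma_j\Big|\le C\int z^Nd\Gamma_j .
\]
The normalized measures $z^N\Gamma_j$ converge to the point mass at $\bar z$. Take $N=N_t+i_0$ and divide by $|d(N_t)|\int z^Nd\Gamma_j$. In the limit, $\sum_i\sigma_{\bar z}(i)v(i_0+i)=0$ for all $i_0\ge0$. Inversion gives $v=0$, which contradicts $v(0)=1$.

\medskip\noindent\emph{Step 3. Each $d_j$ is constant.}

The support function of a compact set is differentiable almost everywhere. So there is a $\xi\in(0,\infty)^{n-1}$ for which $\xi\cdot\eta_{-j}$ has a unique maximizing value of $\eta_{-j}$ on the support of $\Gamma$. Since column $j$ is tied, this value corresponds to a single point $z^*$ of the support. Put $\alpha_l=\lfloor t\xi_l\rfloor$ for $l\ne j$, and $\alpha_j=N$. For each fixed $N$, the normalized measure $z^\alpha\Gamma$ converges to the point mass at $z^*$ as $t\to\infty$.

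By Step~2, the functions $T_l(\cdot,\alpha_l)$ are bounded and equicontinuous, uniformly in $\alpha_l$. Hence \eqref{lin} gives
\[
a_jT_j(z_j^*,N)+\sum_{l\ne j}a_lT_l(z_l^*,\lfloor t\xi_l\rfloor)\ \longrightarrow\ \sum_la_lT_l(z_l^*,0)-a^*\cdot\theta(z^*).
\]
Only the first term involves $N$, so $T_j(z_j^*,N)$ does not depend on $N$. Apply inversion, with $\omega'=1$, to the bounded sequence $d(N+1)-d(N)$. It follows that $d$ is constant. Since $g(0)=g(1)=0$, we conclude that $g=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}

It suffices to show that every subsequence has a further subsequence along which the bound holds. We pass to subsequences freely, beginning with the one given by Lemma~\ref{lem:limit}. The index $k$ is mostly suppressed, and all bounds are for large $k$.

\medskip\noindent\emph{Step 1. Normalization.}

Replacing $\tilde h_j(y)$ by $c_1c_2^y\,\tilde h_j(y)$ and $z_j$ by $z_j/c_2$ changes neither the competing family nor its means. Use this freedom to arrange that $\tilde h_j(y)=h_j(y)$ for $y=0,1$. The constants $c_1,c_2$ converge to positive limits. After this change, $\tilde h_j\to h_j$ pointwise and $\tilde\Gamma\to\Gamma$ weakly.

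By \eqref{class} and Fatou's lemma, the limiting upper endpoint of the competing parameter interval is at most $R_je^{-1/K}$. Hence $\tilde\Gamma_j$ and $\Gamma_j$ are carried by an interval $[z^-,z_j^+]$, where $z^->0$ and $z_j^+=R_je^{-2\tau}$. By Lemma~\ref{lem:compact}, the functions $\tilde f_j$, $1/\tilde f_j$ and $\tilde\theta_j$ are bounded on the support of $\tilde\Gamma_j$. Also $\tilde f_j-f_j$ and $\tilde\theta_j-\theta_j$ tend to zero uniformly there.

Choose $\rho_j\in(R_je^{-\tau},R_j)$ such that $\theta_j(z)\ne\bar\theta_j$ on the circle $|z|=\rho_j$. This is possible because zeros are isolated. Choose $\delta>0$ with $\rho_je^{2\delta}<R_j$ for all $j$. Then $2\delta<\tau$ and $\bar z_j\le z_j^+<\rho_j$. For each column define
\[
m(N)=\int\frac{z^N}{f(z)}\,d\Gamma_{k,j},\qquad
b(N)=\frac1{m(N)}\int\frac{\theta(z)z^N}{f(z)}\,d\Gamma_{k,j},\qquad
p(N)=h(N)m(N),
\]
and define $\tilde m,\tilde b,\tilde p$ likewise from the competing representation. Thus $p$ is the marginal mass function of the column, and $b(N)$ is the conditional mean of $\theta_j$ given $y_j=N$. The sequences $b$ and $\tilde b$ are uniformly bounded. Weak convergence to $\Gamma$ and C2) give
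\begin{equation}\label{mb}
m(N)\le C\bar z^N,\qquad C^{-1}(\bar ze^{-\delta})^N\le\tilde m(N)\le C(z^+)^N .
\end{equation}
Set
\[
\Delta=\|\tilde\Pi-\PM\|+\max_j\sup_N\,\rho_j^{-N}\,|\tilde m_j(N)-m_j(N)| .
\]
By \eqref{mb} and pointwise convergence, $\Delta\to0$.

For measures on $\N^n$, the orthant probabilities in \eqref{norm} are constant on unit cubes. So inclusion--exclusion gives
\begin{equation}\label{pb}
|\tilde P\{y\}-P_k\{y\}|\le C\eps\,e^{-\tau\sum_jy_j},\qquad\text{and hence}\qquad|\tilde p(N)-p(N)|\le C\eps\,e^{-\tau N}.
\end{equation}
We have the exact identity
\begin{equation}\label{hid}
(\tilde h-h)\,\tilde m=(\tilde p-p)-h\,(\tilde m-m).
\end{equation}
Since $h(N)\rho^N\le Ce^{-2\delta N}$, it follows that
\begin{equation}\label{hb}
|\tilde h(N)-h(N)|\,\tilde m(N)\le C(\eps+\Delta)e^{-2\delta N},\qquad
|\tilde h(N)-h(N)|\le C(\eps+\Delta)(\bar ze^{\delta})^{-N}.
\end{equation}
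Therefore $\tilde f-f=O(\eps+\Delta)$ on the disc $|z|\le\bar ze^{\delta/2}$. By Cauchy's estimates, the same bound holds for $\tilde\theta-\theta$ and its derivative on a neighborhood of $[z^-,\bar z]$. Since $V(\theta(z))=z\theta'(z)$ and $\theta'>0$ there, we get $\sup_{I_j}|\tilde V_j-V_j|=O(\eps+\Delta)$.

It remains to prove that $\Delta=O(\eps)$. Suppose instead that, along a subsequence, $\Delta>0$ and $\eps/\Delta\to0$. By \eqref{hb} we may assume that
\[
\frac{\tilde\Pi-\PM}{\Delta}\to\dot\Pi,\qquad
\frac{\tilde h_j(N)-h_j(N)}{\Delta}\to h_j(N)g_j(N)\quad\text{for all }j,N .
\]
Here $g_j(0)=g_j(1)=0$. By C1) and \eqref{hb}, $|g_j(N)|\le C\omega_j^N$ with $\omega_j=R_je^{-\delta/2}/\bar z_j$.

\medskip\noindent\emph{Step 2. The limits $g_j$ and $\dot\Pi$ are zero.}

Fix $\alpha\in\N^n$ and $c\perp\PM$. Let $\varphi_j(y)=h_j(y-\alpha_j)/h_j(y)$, with $\varphi_j(y)=0$ for $y<\alpha_j$. By C1), $\varphi_j(y)\le e^{o(y)}$. Under the true family,
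\[
\E_z\varphi_j=z^{\alpha_j},\qquad \E_z[\varphi_j(y)(y-\alpha_j)]=z^{\alpha_j}\theta_j(z).
\]
So $F(y)=\{c\cdot(y-\alpha)\}\prod_j\varphi_j(y_j)$ has mean zero under $P_k$. By \eqref{pb}, its mean under $\tilde P$ is $O(\eps)=o(\Delta)$.

Write $\tilde\E_z$ for expectation under a competing family, and put
\[
A_j(z)=\tilde\E_z\varphi_j,\qquad \Xi_j(z)=\tilde\E_z[\varphi_j(y)(y-\alpha_j-\tilde\theta_j(z))].
\]
Conditional independence gives
\begin{equation}\label{EF}
\int F\,d\tilde P=\sum_jc_j\int\Xi_j\prod_{l\ne j}A_l\,d\tilde\Gamma+\int(c\cdot\tilde\theta)\prod_lA_l\,d\tilde\Gamma .
\end{equation}
By the moment bound in Lemma~\ref{lem:compact}, $A_l(z)-z^{\alpha_l}\to0$ uniformly on the support of $\tilde\Gamma_l$. On the support of $\tilde\Gamma$ we have $c\cdot\tilde\theta=\{(\tilde\Pi-\PM)c\}\cdot\tilde\theta$. So the last term of \eqref{EF}, divided by $\Delta$, tends to $\int z^\alpha(\dot\Pi c)\cdot\theta\,d\Gamma$.

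For the other terms, drop the subscript $j$ and note that
\[
\sum_yh(y)z^y\varphi(y)(y-\alpha-\tilde\theta)=z^\alpha\sum_yh(y)z^y(y-\tilde\theta),\qquad \sum_y\tilde h(y)z^y(y-\tilde\theta)=0 .
\]
Together these give
\[
\Xi(z)=\sum_y\{\tilde h(y)-h(y)\}\,\frac{z^y}{\tilde f(z)}\,\big[\varphi(y)(y-\alpha-\tilde\theta(z))-z^\alpha(y-\tilde\theta(z))\big].
\]
Insert this into \eqref{EF} and divide by $\Delta$. By \eqref{hb}, the $y$th summand is bounded after integration by $Ce^{-2\delta y+o(y)}$, uniformly in $k$. Dominated convergence now yields
\[
\int z^\alpha\Big\{\sum_jc_j\big[T_j(z_j,\alpha_j)-T_j(z_j,0)\big]+(\dot\Pi c)\cdot\theta\Big\}\,d\Gamma=0 .
\]

Taking $c=a$, Lemma~\ref{lem:lin} shows that every $g_j$ is zero. For general $c\perp\PM$, all moments of the signed measure $\{(\dot\Pi c)\cdot\theta\}\Gamma$ then vanish. So $\dot\Pi c$ is orthogonal to the support of $G$, which spans $\PM$. That is, $\PM\dot\Pi(\mathbf I-\PM)=0$. On the other hand, $\dot\Pi$ is symmetric, and $\tilde\Pi^2=\tilde\Pi$ gives $\dot\Pi=\PM\dot\Pi+\dot\Pi\PM$. Hence $\dot\Pi=0$.

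By \eqref{hid} it follows that $(\tilde m_j(N)-m_j(N))/\Delta\to0$ for each fixed $N$. In view of the definition of $\Delta$, there must be a column $j$ and indices $N_k\to\infty$ such that, along a subsequence,
\begin{equation}\label{v}
\frac{\tilde m(N_k+i)-m(N_k+i)}{\Delta\rho^{N_k}}\to v(i)\quad(i\in\mathbb Z),\qquad |v(i)|\le\rho^i,\quad|v(0)|=1 .
\end{equation}
The last two steps show that this is impossible.

\medskip\noindent\emph{Step 3. An approximate equation for $\tilde m-m$.}

Both $\sum_yh(y)\,y\,m(N+y)$ and $\sum_yh(y)\,b(N+y)m(N+y)$ equal $\int z^N\theta\,d\Gamma_{k,j}$. Hence
\begin{equation}\label{col}
\sum_yh(y)\{y-b(N+y)\}\,m(N+y)=0,
\end{equation}
and the same identity holds with tildes.

Put $h^\circ=p/\tilde m=hm/\tilde m$. Then $h^\circ\to h$ pointwise. By \eqref{mb} and the definition of $\Delta$,
\begin{equation}\label{hc}
h^\circ(y)\le Ch(y)e^{\delta y},\qquad|h^\circ(y)-h(y)|\le C\Delta(\bar ze^\delta)^{-y}.
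\end{equation}
We have $\tilde h-h^\circ=(\tilde p-p)/\tilde m$ and $\tilde m(N+y)\le(z^+)^N\tilde m(y)$. So by \eqref{pb}, replacing $\tilde h$ by $h^\circ$ in the tilde version of \eqref{col} causes an error of at most $C\eps(z^+)^N$.

Next we use the linear relation. Since $a\cdot\theta=0$ and the columns are conditionally independent,
\[
b(N)p(N)=-a_j^{-1}\sum_{l\ne j}a_l\int y_l\,1\{y_j=N\}\,dP_k .
\]
The same formula holds for the competitor with $\tilde a=(\mathbf I-\tilde\Pi)a=a+O(\Delta)$. Each integral above is at most $Cp(N)$. With \eqref{pb} this gives
\[
|\tilde b(N)\tilde p(N)-b(N)p(N)|\le C\eps e^{-\tau N}+C\Delta p(N).
\]
Now $(\tilde b-b)m=\{(\tilde b\tilde p-bp)-\tilde b(\tilde p-p)\}/h$. Also $e^{-\tau N}/h(N)\le C\rho^N$, by C1) and the choice of $\rho$. Therefore
\begin{equation}\label{bb}
|\tilde b(N)-b(N)|\,m(N)\le C(\eps\rho^N+\Delta\bar z^N).
\end{equation}

Subtract \eqref{col} from its modified tilde version. With $m,\tilde m,b,\tilde b$ evaluated at $N+y$, and $h,h^\circ$ at $y$, the result is
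\[
\sum_yh^\circ(y-\tilde b)(\tilde m-m)=-\sum_y(h^\circ-h)(y-\tilde b)\,m+\sum_yh\,(\tilde b-b)\,m+O\big(\eps(z^+)^N\big).
\]
The first sum on the right is $O(\Delta\bar z^N)$, by \eqref{mb} and \eqref{hc}. The second is $O(\eps\rho^N+\Delta\bar z^N)$, by \eqref{bb}. Thus, for all $N\ge0$,
\begin{equation}\label{key}
\Big|\sum_yh^\circ(y)\{y-\tilde b(N+y)\}\{\tilde m(N+y)-m(N+y)\}\Big|\le C(\eps\rho^N+\Delta\bar z^N).
\end{equation}

\medskip\noindent\emph{Step 4. The sequence $v$ in \eqref{v} is zero.}

Let $\zeta_k=m(N_k)/(\Delta\rho^{N_k})$. Along a subsequence, $\zeta_k$ is either bounded or tends to infinity.

Suppose first that $\zeta_k$ is bounded. By \eqref{v}, so is $\tilde m(N_k)/(\Delta\rho^{N_k})$. Hence the signed measures
\[
\frac{z^{N_k}}{\Delta\rho^{N_k}}\Big(\frac{\tilde\Gamma_j(dz)}{\tilde f(z)}-\frac{\Gamma_{k,j}(dz)}{f(z)}\Big)
\]
on $[z^-,z^+]$ have bounded total variation. A weak limit $\nu$ satisfies $v(i)=\int z^id\nu$ for all $i\in\mathbb Z$. For small $w$,
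\[
\int\frac{z}{z-w}\,\nu(dz)=\sum_{i\ge0}v(-i)w^i .
\]
By \eqref{v} the series converges for $|w|<\rho$, and $\rho>z^+$. So the Cauchy transform of $z\,\nu(dz)$ extends holomorphically across its support. The Stieltjes inversion formula gives $\nu=0$, and hence $v=0$.

Suppose next that $\zeta_k\to\infty$. The measures $\Gamma_{k,j}$ converge weakly to $\Gamma_j$ and have no mass above $\bar z$. So $m(N_k+i)/m(N_k)\to\bar z^i$ for each $i\in\mathbb Z$. By \eqref{v}, also $\tilde m(N_k+i)/m(N_k)\to\bar z^i$. Therefore the probability measure proportional to $z^{N_k+i}\,\tilde\Gamma_j(dz)/\tilde f(z)$ has mean tending to $\bar z$ and variance tending to zero. It follows that $\tilde b(N_k+i)\to\bar\theta$ for each $i$.

Take $N=N_k+i$ in \eqref{key} and divide by $\Delta\rho^{N_k}$. The right side tends to zero, because $\eps/\Delta\to0$ and $\bar z<\rho$. On the left, the $y$th summand is at most $C\rho^i(y+1)h(y)(\rho e^\delta)^y$ by \eqref{hc}, and this bound is summable. So
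\[
\sum_yh(y)(y-\bar\theta)\,v(i+y)=0\qquad\text{for all }i\in\mathbb Z .
\]
This is a convolution equation whose symbol is $\sum_yh(y)(y-\bar\theta)z^y=f(z)(\theta(z)-\bar\theta)$. By \eqref{cp} and the choice of $\rho$, the symbol has no zero on $|z|=\rho$. Its reciprocal therefore has a Laurent series that converges absolutely on this circle. Since $|v(i)|\le\rho^i$, we may combine the equations using the coefficients of that series. This gives $v=0$.

Both cases contradict $|v(0)|=1$. Hence $\Delta=O(\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Fix $A>0$. Let $e_k(A)$ be the supremum of the error in Proposition~\ref{prop:stab}, truncated at $1$, over all elements of $\mathcal R_K(r)$ with $\|\tilde P-P_k\|_K\le Ak^{-1/2}$. Applying the proposition to near-maximizers shows that $e_k(A)=O(k^{-1/2})$.

By Theorem~\ref{thm:cons}, $\hat r=r$ with probability tending to one. On that event the true representation is a candidate in the minimization, so the fitted distribution is within $2\|\hat P_k-P_k\|_K$ of $P_k$. By \eqref{emp} and Markov's inequality, the error of the estimator is at most $e_k(A)$ with probability at least $1-C/A^2-o(1)$. Since $A$ is arbitrary, the theorem follows. \qed

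\end{document}
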